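# The Price of Adaptation for the Maximum Bias of Regression Estimates over (c, γ)-Contamination Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a single regression estimate can come to the minimax bias available when the error distribution, the regressor distribution and the (c, γ)-neighborhood are all known. The errors are symmetric and unimodal, and the regressors are arbitrary. We construct an equivariant estimate, free of tuning constants, whose maximum bias is at most twice this minimax bias, in every norm, over every ε-contamination neighborhood. A second estimate does the same over every pure selection neighborhood (γ = 0). In neither case does a constant below 2 work in all dimensions. When there are p ≥ 2 slopes and bias is measured in the Mahalanobis norm of the regressors, no estimate achieves a finite factor for both kinds of neighborhood at once. If p ≥ 3, or if p = 2 and γ ≤ 1/3, no estimate achieves one even for a single known neighborhood with 0 < γ < 1/2 and c + γ > 1, such as a total variation ball, and known normal errors. These negative results concern the worst case over regressor distributions.

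*AMS subject classifications:* Primary 62F35; Secondary 62J05, 62C20

*Key words:* maximum asymptotic bias, minimax bias, adaptation, non-elliptical regressors, selection bias, (c, γ)-contamination neighborhoods

## 1. Introduction

Huber (1964) showed that the median has minimax bias over every ε-contamination neighborhood of every symmetric unimodal location model. Ando and Kimura (2003) extended this to the (c, γ)-neighborhoods, which allow observations to be removed as well as added. They also extended the two-point lower bound of He and Simpson (1993). Thus the median loses nothing by ignoring the error distribution and the amount and kind of contamination.

In regression the distribution of the regressors is unknown as well. Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) solved the minimax problem within classes of residual-based estimates. Berrendero and Zamar (2001) found the maximum bias of such estimates for non-elliptical regressors, and Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimates. Ando and Kimura (2004, 2015) obtained bounds over (c, γ)-neighborhoods. At the Gaussian model these estimates have bias of order at least $\sqrt\varepsilon$, whereas the minimax order is $\varepsilon$. Deepest regression attains the right order but breaks down at 1/3 (Van Aelst and Rousseeuw, 2000; see also Adrover and Ruiz, 2025).

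The closest earlier result is that of Maronna and Yohai (1993). For elliptical regressors and small ε, the bias of their projection estimate is at most about twice the minimum. Their bound contains a ratio of auxiliary scales, which depends on ε and on the regressors. The factor two of Donoho and Liu (1988) for minimum distance estimates refers to the family being fitted. When the regressor distribution is a nuisance parameter, this is a different benchmark from the one for the true regressor distribution. Rates under selection or response contamination have recently been studied by Verchand et al. (2026) and Diakonikolas et al. (2026).

In this paper we determine when regression has an approximate counterpart of the median. The benchmark is the minimax bias over all estimates when the error distribution, the regressor distribution, c and γ are known. The *price of adaptation* is the smallest factor by which one estimate can be guaranteed to stay within this benchmark, in the Mahalanobis norm. For p ≥ 2 slopes and γ < 1/2 we prove the following.

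| Neighborhoods to be handled | Price |
|---|---|
| all with outliers only ($c+\gamma=1$) | between $2p/(p+1)$ and $2$ |
| all with selection only ($\gamma=0$) | between $2p/(p+1)$ and $2$ |
| both of these families | $\infty$ |
| any one with $\gamma>0$, $c+\gamma>1$ (and $\gamma\le1/3$ if $p=2$) | $\infty$ |

The upper bounds use no auxiliary scale, ellipticity or moments. They hold because the models that can explain a given distribution by one pure kind of contamination are ordered by a potential. Once both kinds are allowed, these models can beat one another in a cycle, as in Condorcet's paradox.

Section 2 contains definitions and the two-point bound. Section 3 states the main results, and Section 4 evaluates them under the Gaussian model. All proofs are in Section 5.

## 2. Preliminaries

We consider the model
$$y=\alpha+\theta'x+u=\beta'z+u,\qquad z=(1,x')',\quad x\in R^p,$$
where $u\sim F_0$ is independent of $x\sim G_0$. Its distribution is denoted by $H_0$. For $v\in R^{p+1}$, let $\bar v\in R^p$ be the slope part of $v$. Our only standing assumption is the following.

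**A.** $F_0$ has an even density $f_0$ that is nonincreasing on $(0,\infty)$.

For $0\le\gamma<1/2$ and $c\ge1-\gamma$, the (c, γ)-neighborhood is the set of distributions
$$\mathcal P_{H_0}(c,\gamma)=\{H: H(B)\le cH_0(B)+\gamma\ \text{ for all Borel sets } B\}.$$
Equivalently, $(H-cH_0)_+$ has mass at most $\gamma$. The parameter region has two edges:

- On the *outlier edge* $\mathcal O=\{(1-\varepsilon,\varepsilon):0\le\varepsilon<1/2\}$ the condition is $H\ge cH_0$.
- On the *selection edge* $\mathcal S=\{(c,0):c\ge1\}$ the condition is $H\le cH_0$.

The total variation neighborhoods are those with $c=1$.

Given a norm on $R^p$ and an $R^p$-valued functional $T$, put
$$B_T=\sup_\beta\ \sup_{H\in\mathcal P_{H_0}(c,\gamma)}\|T(H)-\theta\|,\qquad B^*=\inf_TB_T .$$
Both quantities depend on $(F_0,G_0,c,\gamma)$. The infimum is over all functionals, including those that use this information.

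An *explanation* of $H$ is a tuple $e=(\beta,F_0,G_0,c,\gamma)$ satisfying A with $H\in\mathcal P_{H_0}(c,\gamma)$. With it we associate
$$O(v)=P(|u|\ge|v'z|),\qquad K=\{v\in R^{p+1}:c\,O(v)\ge1-2\gamma\},\qquad b=\sup_{v\in K}\|\bar v\|. \tag{2.1}$$
The set $K$ is closed, symmetric and star-shaped about $0$. Part (b) below is the two-point bound of He and Simpson (1993) and Ando and Kimura (2003).

**Lemma 2.1.**

(a) *If $e_1,e_2$ explain the same $H$, then $\beta_1+K_1$ and $\beta_2+K_2$ meet. If $K_1=K_2$, then $\beta_2-\beta_1\in2K_1$.*

(b) *$B^*\ge b$.*

(c) *If $K$ is not compact, then $b=\infty$.*

Suppose that $G_0$ has a finite nonsingular covariance matrix $\Sigma$. Its *Mahalanobis norm* is $\|t\|_\Sigma=(t'\Sigma t)^{1/2}$. For a set $\mathcal N$ of pairs $(c,\gamma)$, the *price of adaptation* $\pi_p(\mathcal N)$ is the infimum of the constants $C$ for which a single $T$ satisfies
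$$B_T\le C\,B^* \tag{2.2}$$
in this norm, for all $(c,\gamma)\in\mathcal N$, all $F_0$ satisfying A and all such $G_0$. We put $\inf\emptyset=\infty$.

## 3. Main results

The positive results rest on the following lemma. The explanations in it may have different error distributions, regressor distributions and amounts of contamination.

**Lemma 3.1.** *Let $e_1,\dots,e_k$ explain the same $H$, and suppose that their pairs $(c_i,\gamma_i)$ all lie in $\mathcal O$ or all lie in $\mathcal S$. Then there are numbers $\Psi_1,\dots,\Psi_k$ such that*
$$1-2\gamma_i-c_i\,O_i\!\left(\frac{\beta_j-\beta_i}{2}\right)\le\Psi_j-\Psi_i\qquad\text{for all } i,j. \tag{3.1}$$
*In particular, if $\Psi_j$ is the smallest of them, then $\beta_j\in\beta_i+2K_i$ for every $i$.*

For $\mathcal E=\mathcal O$ or $\mathcal S$, let
$$\mathcal C_{\mathcal E}(H)=\bigcap_e(\beta_e+2K_e),$$
where $e$ runs over the explanations of $H$ with $(c,\gamma)\in\mathcal E$ and $K_e$ compact. Suppose that such an explanation exists. Then Lemma 3.1 and the finite intersection property show that $\mathcal C_{\mathcal E}(H)$ is nonempty and compact. We define $T_{\mathcal E}(H)$ as the slope part of the centroid of its convex hull, computed within its affine hull. If no such explanation exists, we put $T_{\mathcal E}(H)=0$.

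**Theorem 3.1.** *Let $\mathcal E=\mathcal O$ or $\mathcal S$. For every $p$, every $F_0$ satisfying A, every $G_0$, every $(c,\gamma)\in\mathcal E$ and every norm,*
$$B_{T_{\mathcal E}}\le2b\le2B^*.$$
*The functional $T_{\mathcal E}$ is regression, scale and affine equivariant at every $H$ that has an explanation on $\mathcal E$ with compact $K$.*

In particular, $T_{\mathcal E}$ has finite bias on $\mathcal E$ whenever any estimate has. The same bound can be attained from samples.

**Theorem 3.2.** *Let $\mathcal E=\mathcal O$ or $\mathcal S$. There is a sequence of estimates $T_n$, depending only on the sample and on $\mathcal E$, with the following property. If the observations are independent with distribution $H\in\mathcal P_{H_0}(c,\gamma)$, where A holds and $(c,\gamma)\in\mathcal E$, then in every norm*
$$\limsup_{n\to\infty}\|T_n-\theta\|\le2b\qquad\text{almost surely.}$$

The constant 2 cannot be lowered uniformly in the dimension.

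**Theorem 3.3.** *For $\mathcal E=\mathcal O$ or $\mathcal S$ and every $p\ge1$,*
$$\frac{2p}{p+1}\le\pi_p(\mathcal E)\le2 .$$
*The lower bound holds even when the errors are known to be standard Laplace.*

The last theorem shows that the kind of contamination has to be both pure and known.

**Theorem 3.4.**

(a) *Let $p\ge2$. Then $\pi_p(\mathcal O\cup\mathcal S)=\infty$. This remains true if the neighborhoods are restricted to be arbitrarily small and the error density is known to be $f_0(u)=\frac14(1+|u|)^{-3/2}$.*

(b) *Let $0<\gamma<1/2$ and $c+\gamma>1$. Suppose that $p\ge3$, or that $p=2$ and $\gamma\le1/3$. Then $\pi_p(\{(c,\gamma)\})=\infty$. This remains true if $F_0$ is any known distribution satisfying A with $f_0>0$, for example the standard normal.*

**Remark 3.1.** If $T$ is affine equivariant, the regressors in Theorem 3.4 can be standardized to have $\Sigma=I$. Hence, in the setting of (b), every such estimate has $B_T/B^*$ arbitrarily large in the Euclidean norm for suitable standardized regressors. This covers S-, τ-, CM- and MM-estimates, projection estimates and deepest regression.

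**Remark 3.2.** The difficulty arises because the norm depends on the unknown $G_0$. For a norm fixed in advance, Lemma 2.1(a) gives $\|\theta_1-\theta_2\|\le b_1+b_2$ for any two explanations. Any finitely many balls with centers $\theta_i$ and radii $2b_i$ therefore contain the center of the smallest. So the factor 2 is available for all $(c,\gamma)$ at once. For $p=1$ the intervals $[\theta_i-b_i,\theta_i+b_i]$ meet pairwise and hence have a common point, so no price is paid.

**Remark 3.3.** We do not determine $\pi_p(\mathcal E)$ exactly for fixed $p\ge2$, and we leave open the case $p=2$, $\gamma>1/3$ of Theorem 3.4(b). We make no claim about the efficiency or the computation of $T_n$. The regressor distributions used in Theorem 3.4 are mixtures with widely separated scales.

## 4. The Gaussian model

Let $H_0=N(0,I_{p+1})$. For a given slope part, $O(v)$ is largest when the intercept part is zero, and it then equals $(2/\pi)\arctan(1/\|\bar v\|)$. Hence $b=\cot\{\pi(1-2\gamma)/(2c)\}$, and Theorem 3.1 gives, in every dimension,
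$$B_{T_{\mathcal O}}\le2\tan\frac{\pi\varepsilon}{2(1-\varepsilon)},\qquad B_{T_{\mathcal S}}\le2\cot\frac{\pi}{2c}.$$
Table 1 compares the first bound with the maximum bias of the 95% efficient τ-estimate given in Table 1 of Ando and Kimura (2015).

**Table 1:** Bias under ε-contamination of the Gaussian model

| $\varepsilon$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.35 | 0.45 |
|---|---|---|---|---|---|---|---|
| lower bound $b$ | 0.08 | 0.18 | 0.28 | 0.41 | 0.58 | 1.13 | 3.41 |
| upper bound for $T_{\mathcal O}$ | 0.17 | 0.35 | 0.57 | 0.83 | 1.15 | 2.26 | 6.81 |
| τ-estimate | 0.71 | 1.10 | 1.52 | 2.00 | 2.63 | 5.05 | 20.22 |

## 5. Proofs

We use two classical facts about symmetric unimodal random variables. A sum of independent ones is symmetric unimodal (Wintner; see Dharmadhikari and Joag-Dev, 1988). If $X$ is one, then $P(|X+a|\le t)\le P(|X|\le t)$ (Anderson, 1955).

**Proof of Lemma 2.1.** (a) Put $v=\beta_2-\beta_1$. For $0\le t\le1$ let
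$$A_t=\{(y-\beta_1'z-t\,v'z)\operatorname{sgn}(v'z)>0\},\qquad\operatorname{sgn}0=1.$$
The first model gives $A_t$ probability $O_1(tv)/2$, and the second gives its complement probability $O_2((1-t)v)/2$. Thus $tv\notin K_1$ implies $H(A_t)<1/2$, and $(1-t)v\notin K_2$ implies $H(A_t^c)<1/2$.

The nonempty closed sets $\{t:tv\in K_1\}$ and $\{t:(1-t)v\in K_2\}$ therefore cover $[0,1]$, and so they meet. This proves the first assertion. The second follows because $\max(t,1-t)\ge1/2$ and $K_1$ is star-shaped.

(b) Let $v\in K$, and let $p_\pm$ be the densities of the models with $\beta=\pm v$ with respect to $G_0\times$ Lebesgue measure. Then $\int\min(p_+,p_-)=O(v)$. It suffices to find an $H$ in both neighborhoods.

If $cO(v)\ge1$, normalize $\min(p_+,p_-)$. Otherwise consider $c\{\min(p_+,p_-)+t|p_+-p_-|\}$ for $0\le t\le1$. If this has mass one for some $t$, it shares mass $(1+cO(v))/2\ge1-\gamma$ with each $cp_\pm$. If not, take $t=1$ and add the missing mass arbitrarily. The shared mass is then at least $c\ge1-\gamma$.

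(c) Let $v_n\in K$ be unbounded, with $v_n/\|v_n\|\to w$. Fatou's lemma gives $cP(w'z=0)\ge1-2\gamma>0$. Hence $\bar w\ne0$, and $K$ contains the line through $w$. □

**Proof of Lemma 3.1.** We slice the densities into level sets, as in Khinchine's representation of unimodal distributions. Write $F_i,f_i,G_i$ for the ingredients of $e_i$. Let $\nu=\sum_iG_i$, $t_i=\beta_i'z$ and
$$r_i(x,y)=c_i\,\frac{dG_i}{d\nu}(x)\,f_i(y-t_i).$$
For each $x$ and each level $a>0$, the set $\{y:r_i(x,y)>a\}$ agrees up to endpoints with an interval
$$I_i=[t_i-\rho_i,\ t_i+\rho_i],\qquad \rho_i=\rho_i(x,a)\ge0.$$
Put $d_{ij}=|t_i-t_j|$. Integration with respect to $da\,d\nu(x)$ gives
$$\iint2\rho_i=c_i,\qquad\iint(2\rho_i-d_{ij})_+=c_i\,O_i\!\left(\frac{\beta_j-\beta_i}2\right). \tag{5.1}$$
We shall define $\psi_i=\psi_i(x,a)\ge0$ and take $\Psi_i=\iint\psi_i$. The $\psi_i$ are piecewise linear functions of the $t_j$ and $\rho_j$, so they are measurable.

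*The outlier edge.* Let $E=\bigcup_iI_i$, with length $|E|$. Since $H$ dominates every $r_i$, we have $\iint|E|=\int\max_ir_i\le1$. We claim that the $\psi_i\in[0,|E|]$ can be chosen so that
$$2\rho_i+\min(2\rho_i,d_{ij})-|E|\le\psi_j-\psi_i. \tag{5.2}$$

If no connected component of $E$ is longer than $|E|/2$, then $4\rho_i\le|E|$, and we take all $\psi_i=0$. Otherwise there is exactly one such component $J$. Let $\ell$ be its length and $m$ its midpoint, and put
$$\psi_i=\begin{cases}|t_i-m|,&t_i\in J,\\ 2\ell-|E|,&t_i\notin J.\end{cases}$$
If $t_i\in J$, then $I_i\subset J$, so $2\rho_i\le\ell-2\psi_i$. If $t_i\notin J$, then $I_i$ is disjoint from $J$, so $2\rho_i\le|E|-\ell$. There are three cases.

1. If $t_i,t_j\in J$, then $d_{ij}\le\psi_i+\psi_j$. The left side of (5.2) is at most $\ell-2\psi_i+\psi_i+\psi_j-|E|\le\psi_j-\psi_i$.
2. If $t_i\in J$ and $t_j\notin J$, it is at most $4\rho_i-|E|\le2\ell-|E|-4\psi_i\le\psi_j-\psi_i$.
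3. If $t_i\notin J$, it is at most $4\rho_i-|E|\le|E|-2\ell=-\psi_i\le\psi_j-\psi_i$.

This proves (5.2). Its left side equals $4\rho_i-(2\rho_i-d_{ij})_+-|E|$. Integrating, and using (5.1) and $2c_i-1=1-2\gamma_i$, we obtain (3.1).

*The selection edge.* Let $\ell$ be the length of $\bigcap_iI_i$. Since every $r_i$ dominates $H$, we have $\iint\ell=\int\min_ir_i\ge1$.

If $\ell=0$, take all $\psi_i=0$. Otherwise let $m$ be the midpoint of the intersection and put $\psi_i=|t_i-m|$. In the latter case $2\rho_i\ge\ell+2\psi_i$ and $d_{ij}\le\psi_i+\psi_j$. In both cases $\psi_i\le\rho_i$ and
$$\ell-(2\rho_i-d_{ij})_+\le\psi_j-\psi_i.$$
Integration gives (3.1) with $\gamma_i=0$. □

**Proof of Theorem 3.1.** By Lemma 2.1(c) we may assume that $K$ is compact. For $H\in\mathcal P_{H_0}(c,\gamma)$, the true model is then one of the explanations that define $\mathcal C_{\mathcal E}(H)$. The centroid therefore lies in $\beta+2\operatorname{conv}K$, and $\|T_{\mathcal E}(H)-\theta\|\le2b$. Lemma 2.1(b) gives the second inequality.

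A regression, scale or affine transformation of the data maps explanations bijectively to explanations. It acts on all the sets $\beta_e+2K_e$ by one invertible affine map, and centroids commute with such maps. □

**Proof of Theorem 3.2.** We apply $T_{\mathcal E}$ to a regularized empirical distribution that stays on the same edge.

Choose integers $k=k_n\to\infty$ such that $N=(2k^3)^{p+1}=o(n^{1/3})$. Tile $R^{p+1}$ by the half-open grid cubes of side $k^{-2}$. Let $Q$ run over the $N$ cubes in $[-k,k)^{p+1}$. With $H_n$ the empirical distribution, put
$$m_Q^\pm=(H_n(Q)\pm n^{-1/3})_+,\qquad M^\pm=\sum_Qm_Q^\pm.$$
By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $M^\pm\to1$ and, for large $n$, $m_Q^-\le H(Q)\le m_Q^+$ for all $Q$.

Place mass $m_Q^\pm/M^\pm$ at the center of $Q$, and add to $y$ independent noise with density $\lambda_k(t)=\frac k2e^{-k|t|}$. Call the result $\hat H_n^\pm$. Define $T_n=T_{\mathcal O}(\hat H_n^+)$ or $T_n=T_{\mathcal S}(\hat H_n^-)$, with $T_n=0$ if $M^-=0$ in the second case. This is a function of the cell counts, so it is measurable.

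Let $(y^*,x^*)$ be the center of the cube containing $(y,x)$, and let $z^*=(1,x^{*\prime})'$. Under $H_0$ we have $|y^*-\beta'z^*-u|\le\eta/k$, where $\eta=(1+\|\theta\|_1)/k\to0$. Consequently
$$e^{-\eta}\le\frac{\lambda_k(t-y^*)}{\lambda_k(t-\beta'z^*-u)}\le e^{\eta}\qquad\text{for all }t. \tag{5.3}$$

On the selection edge, $H\le cH_0$ and (5.3) give $\hat H_n^-\le(ce^\eta/M^-)H_0^{(n)}$. Here $H_0^{(n)}$ is the model with coefficient $\beta$, regressors $x^*$ and error density $f_0*\lambda_k$.

On the outlier edge, let $A=\{\|x\|_\infty\le\sqrt k,\ |u|\le\sqrt k\}$. This event lies in $[-k,k)^{p+1}$ for large $n$. From $H\ge cH_0$ and (5.3) we get $\hat H_n^+\ge\{ce^{-\eta}H_0(A)/M^+\}H_0^{(n)}$, where $H_0^{(n)}$ is now formed after conditioning on $A$. This conditioning preserves independence and assumption A.

In both cases $\hat H_n^\pm$ has an explanation on $\mathcal E$ with the true $\beta$. Its constants $(c_n,\gamma_n)$ tend to $(c,\gamma)$, and its variables $(u_n,z_n)$ converge in distribution to $(u,z)$. Let $K_n$ be its set (2.1). We may assume that $K$ is compact.

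Take $v_n\in K_n$ along any subsequence, and pass to a further subsequence on which $(1,v_n)/\|(1,v_n)\|\to(s,w)$. The portmanteau theorem gives
$$cP(|su|\ge|w'z|)\ge1-2\gamma.$$
If $s=0$, then $K$ contains a line, which is impossible. Hence $v_n\to w/s\in K$. It follows that $K_n$ is compact for large $n$ and that $\limsup_n\sup_{v\in K_n}\|\bar v\|\le b$. Theorem 3.1 completes the proof. □

The lower bounds use models with intercept zero in which every projection $v'x$ is symmetric unimodal. For such a model, Anderson's inequality shows that the set of slope parts of $K$ is
$$K^0=\{v\in R^p:R(|u|\ge|v'x|)\ge1-2\gamma\},\qquad R=cH_0.$$
On either edge this can be written as
$$K^0=\{v:D(v)\le|c-1|\},\qquad D(v)=R(|u|<|v'x|). \tag{5.4}$$

**Lemma 5.1.** *For such a model, let $\Sigma=\Lambda dd'+\Sigma^\circ$ with $\Lambda>0$ and $\Sigma^\circ$ nonnegative definite. Suppose that*
$$|d'v|\le\rho\quad\text{and}\quad v'\Sigma^\circ v\le\Lambda\delta^2\qquad\text{for all }v\in K^0.$$
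*If $T$ satisfies (2.2), then $|d'(T(H)-\theta)|\le C(\rho+2\delta)$ for every $H\in\mathcal P_{H_0}(c,\gamma)$.*

**Proof.** Fix $(F_0,G_0,c,\gamma)$. For any distribution, let $\Theta$ be the set of slopes that explain it. By Lemma 2.1(a), $\Theta-\Theta\subset2K^0$. When $\Theta\neq\emptyset$, choose $t$ in its closed convex hull with $d't$ equal to the midpoint of the range of $d'\Theta$. Then $\|t-\theta\|_\Sigma\le\sqrt\Lambda(\rho+2\delta)$ for all $\theta\in\Theta$. Hence $B^*\le\sqrt\Lambda(\rho+2\delta)$. On the other hand, $B_T\ge\sqrt\Lambda\,|d'(T(H)-\theta)|$. □

For $2\le s\le p+1$, let $\theta_1,\dots,\theta_{s-1}$ be the first $s-1$ unit vectors of $R^p$, and let $\theta_s=0$. Put $a_k=\theta_k$ for $k<s$ and $a_s=-(a_1+\dots+a_{s-1})$. The barycentric coordinates $\mu_k(t)=a_k't+1\{k=s\}$ sum to one, and
$$a_k'(t-\theta_i)=\mu_k(t)-1\{k=i\}. \tag{5.5}$$
In particular, when $x$ is a multiple of $a_k$, all slopes $\theta_i$ with $i\ne k$ give the same fit. In the constructions below, $c_i$ denotes the mass of the measure $R_i$.

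**Proof of Theorem 3.3.** The upper bound is Theorem 3.1. The simplex used for the lower bound also underlies Bohnenblust's (1938) constant $2p/(p+1)$ for normed spaces.

Let $s=p+1$ and $\delta>0$. Let $u$ and $\xi$ be independent standard Laplace variables, and let $0<\sigma<1$. Let $H^\circ$ be the equal mixture of $s$ blocks, where block $k$ has $x=\sigma\xi a_k$ and $y=\theta_j'x+u$ for any $j\ne k$.

Obtain $R_i^\circ$ from $H^\circ$ by changing block $i$ in two ways. Use the slope $\theta_i$, and multiply the density of $\xi$ by $e^{-\sigma|\xi|}$ for $\mathcal O$ or by $e^{\sigma|\xi|}$ for $\mathcal S$. The change of slope shifts $y$ by $\sigma\xi$. Hence $R_i^\circ\le H^\circ$ in the first case and $R_i^\circ\ge H^\circ$ in the second.

The measure $R_i^\circ$ is a multiple $c^\circ$ of a model with slope $\theta_i$. As $\sigma\to0$, uniformly for bounded $v$,
$$|c^\circ-1|=\frac\sigma s+O(\sigma^2),\qquad D_i^\circ(v)=\frac\sigma s\sum_k|a_k'v|+O(\sigma^2).$$
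Fix $\sigma$ so small that $D_i^\circ(v)-|c^\circ-1|\ge\delta\sigma/s$ whenever $\sum_k|a_k'v|=1+2\delta$.

Let $P_i$ be the model with slope $\theta_i$ and $x=N\xi a_i$.

- For $\mathcal O$, put $H=(1-s\zeta)H^\circ+\zeta\sum_iP_i$ and $R_i=(1-s\zeta)R_i^\circ+\zeta P_i$.
- For $\mathcal S$, put $H=H^\circ$ and $R_i=R_i^\circ+\zeta P_i$.

Then each $R_i$ explains $H$ on the required edge. For small $\zeta>0$ the inequality $D_i(v)>|c_i-1|$ persists on $\{\sum_k|a_k'v|=1+2\delta\}$, whatever $N$ is.

By (5.4) and star-shapedness, $K_i^0$ lies in the bounded set $\{\sum_k|a_k'v|\le1+2\delta\}$. Since $\sum_ka_k=0$, we have $|a_i'v|\le\frac12+\delta$ on this set. The covariance matrix of model $i$ is $\Lambda_ia_ia_i'+\Sigma_i^\circ$, where $\Lambda_i\to\infty$ as $N\to\infty$ and $\Sigma_i^\circ$ is fixed. For large $N$, Lemma 5.1 and (5.5) therefore give
$$1-\mu_i(T(H))\le C\left(\tfrac12+3\delta\right)\qquad\text{for all }i.$$
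Averaging over $i$ yields $p/(p+1)\le C(\frac12+3\delta)$. Now let $\delta\to0$. □

**Proof of Theorem 3.4.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and put $q(t)=P(|u|\ge t|\xi_1|)$. This function decreases to zero. A *block* is a regressor distribution of the form $x=\sum_k\xi_kw_k$. Its projections are symmetric unimodal, and Anderson's inequality gives
$$P(|u|\ge|v'x|)\le q(|v'w_k|)\qquad\text{for each }k. \tag{5.6}$$
We form $H$ and $R_1,\dots,R_s$ as weighted sums of blocks, with $y=\theta_i'x+u$ throughout $R_i$. Indices are taken modulo $s$.

Fix $\delta>0$. In both parts we arrange that each $R_i$ explains $H$ and satisfies the hypotheses of Lemma 5.1 with $d=a_{i+1}$ and $\rho=\delta$. By (5.5), any $T$ satisfying (2.2) then has
$$1=\sum_i\mu_{i+1}(T(H))=\sum_ia_{i+1}'(T(H)-\theta_i)\le3sC\delta.$$
Since $\delta$ is arbitrary, no finite $C$ is possible.

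*(a)* Take $s=3$ and $\omega(t)=(1+t)^{3/2}$, so that $f_0(y)\le\omega(|t|)f_0(y-t)$ for all $y,t$. Choose $L_1,\kappa,L_2,L_3$ in this order so that
$$q(L_1\delta)\le\tfrac18,\quad\kappa=2\omega(L_1),\quad\kappa q(L_2\delta)\le\tfrac14,\quad\kappa\omega(L_2)q(L_3\delta)\le\tfrac14.$$
Use the following weights, where $\zeta=N_1^{-7/4}$ and $h_0=1-(2\kappa+3)h-2\zeta$.

| Block | $x$ | Slope in $H$ | $H$ | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|---|---|
| 1 | $L_1\xi_1a_2$ | $\theta_1$ | $2h$ | $2h$ | $2h\omega(L_1)$ | $2h$ |
| 2 | $L_2\xi_1a_2+L_3\xi_2a_3$ | $\theta_1$ | $\kappa h$ | $\kappa h$ | $\kappa h\omega(L_2)$ | $0$ |
| 3 | $L_3\xi_1a_1$ | $\theta_3$ | $(\kappa+1)h$ | $0$ | $(\kappa+1)h$ | $(\kappa+1)h$ |
| 4 | $\sigma(\xi_1,\dots,\xi_p)'$ | $\theta_3$ | $h_0$ | $h_0/\omega(\sigma)$ | $h_0\omega(\sigma)$ | $h_0$ |
| 5 | $N_1\xi_1a_2$ | $\theta_1$ | $\zeta$ | $\zeta$ | $\zeta\omega(N_1)$ | $0$ |
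| 6 | $N_1\xi_1a_1$ | $\theta_3$ | $\zeta$ | $0$ | $\zeta$ | $\zeta$ |
| 7 | $N_2\xi_1a_3$ | – | $0$ | $0$ | $1/N_2$ | $0$ |

By (5.5), the inequalities $R_1\le H$, $R_3\le H$ and $H\le R_2$ hold block by block. Thus models 1 and 3 explain $H$ on $\mathcal O$, and model 2 explains it on $\mathcal S$. Up to terms of order $\sigma+N_1^{-1/4}+N_2^{-1}$,
$$|c_1-1|=(\kappa+1)h,\qquad|c_2-1|=\{\kappa\omega(L_2)-2\}h,\qquad|c_3-1|=\kappa h.$$
Applying (5.6) to blocks 1–3 gives
$$\begin{aligned}D_1(v)&\ge(\kappa+\tfrac32)h&&\text{if }|a_2'v|\ge\delta,\\ D_2(v)&\ge\{\kappa\omega(L_2)-\tfrac14\}h&&\text{if }|a_3'v|\ge\delta,\\ D_3(v)&\ge(\kappa+\tfrac12)h&&\text{if }|a_1'v|\ge\delta.\end{aligned}$$

Fix $h$ small and then $\sigma$ much smaller. For all large $N_1,N_2$, the following three statements hold.

- Each $|c_i-1|$ is below any prescribed bound, and in particular below $1/4$.
- Each $R_i$ has mass below $1/4$ outside block 4.
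- By (5.4), $|a_{i+1}'v|<\delta$ on $K_i^0$.

The first two statements and (5.6) imply $q(\sigma\|v\|_\infty)\ge1/8$ on $K_i^0$. Hence these sets are bounded uniformly in $N_1$ and $N_2$.

Blocks 5 and 6 contribute $\Lambda_1a_2a_2'$ and $\Lambda_3a_1a_1'$ to the covariance matrices of models 1 and 3. Here $\Lambda_1,\Lambda_3$ are of order $N_1^{1/4}$, and the remaining parts stay bounded. So Lemma 5.1 applies to these two models once $N_1$ is large. With $N_1$ fixed, block 7 contributes $\Lambda_2a_3a_3'$ to model 2, with $\Lambda_2$ of order $N_2$. So Lemma 5.1 applies to model 2 once $N_2$ is large.

*(b)* Take $s=4$ if $p\ge3$, and $s=3$ if $p=2$. Choose $L_1$ with $q(L_1\delta)\le1/8$. Since $f_0>0$, there is $\lambda\ge1$ with
$$E\int\{f_0(y)-\lambda f_0(y-L_1\xi_1)\}_+\,dy\le\tfrac18. \tag{5.7}$$
Choose $h>0$ so small that
$$g=\gamma-\tfrac54h>0,\qquad \lambda h<c+\gamma-1,\qquad \tfrac32h<1-2\gamma.$$
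Then choose $L_2$ with $\lambda q(L_2\delta)\le1/8$ and $q(L_2\delta)\le h/8$. There are three groups of blocks.

*Cyclic blocks.* For $k=1,\dots,s$, take $x=L_1\xi_1a_{k+1}+L_2\xi_2a_{k+2}$. In $H$ this block has slope $\theta_k$ and weight $h$. Its weight is $\lambda h$ in $R_{k+1}$, zero in $R_{k+2}$, and $h$ in the other $R_i$.

*Balancing blocks.* For a set $S$ of indices, take $x=L_2\sum_{k\in S}\xi_ka_k$. In $H$ use any slope $\theta_j$ with $j\notin S$. If $s=4$, give weight $g$ to $S=\{1,3\}$ and to $S=\{2,4\}$. If $s=3$, give weight $g$ to each singleton. Give the remaining mass of $H$ to $S=\emptyset$, for which $x=0$. This mass is $1-2\gamma-\frac32h$ if $s=4$ and $1-3\gamma+\frac34h$ if $s=3$, so it is positive. In $R_i$, keep the same weight if $i\notin S$, and use weight zero otherwise.

*Deleted blocks.* So far $R_i$ has mass $1-\gamma+(\lambda-\frac34)h<c$. Bring its mass up to $c$ with the block $x=N\xi_1a_{i+1}$, which does not occur in $H$.

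We first bound the mass of $(H-R_i)_+$. The balancing blocks contribute at most $g$, and cyclic block $i-2$ contributes at most $h$. On cyclic block $i-1$ the two fits differ by $L_1\xi_1$, so by (5.7) it contributes at most $h/8$. On every other block of $H$ the fits and weights agree. The total is at most
$$g+\tfrac98h=\gamma-\tfrac18h.$$

Next let $|a_{i+1}'v|\ge\delta$. By (5.6), the contributions to $R_i(|u|\ge|v'x|)$ are bounded as follows.

- Cyclic blocks $i$ and $i-1$ give at most $h/8$ each, and the other cyclic blocks give at most $(s-3)h$.
- The balancing block with $i+1\in S$ gives at most $h/8$.
- No $S$ contains both $i$ and $i+1$, so the other balancing blocks in $R_i$ have total weight $1-sh-2g$.
- The deleted block gives at most $c\,q(N\delta)$.

Their sum is $1-2\gamma-h/8+c\,q(N\delta)$, which is less than $1-2\gamma$ for large $N$. Hence $|a_{i+1}'v|<\delta$ on $K_i^0$.

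Finally, add to $x$ in every block an independent vector uniform on $[-\sigma,\sigma]^p$. All the bounds obtained from (5.6) remain valid. The differences between the fits change by at most $2\sigma$, and translation is continuous in $L^1$. So for small $\sigma$, not depending on $N$, the mass of $(H-R_i)_+$ is still at most $\gamma$. Thus $R_i$ explains $H$ with exactly the constants $(c,\gamma)$.

By (5.6), we now have $c\,q(\sigma\|v\|_\infty)\ge1-2\gamma$ on $K_i^0$, so this set is bounded uniformly in $N$. The covariance matrix of model $i$ is $\Lambda_ia_{i+1}a_{i+1}'+\Sigma_i^\circ$, with $\Lambda_i$ of order $N^2$ and $\Sigma_i^\circ$ fixed. Hence Lemma 5.1 applies for large $N$. □
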